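\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Every Pooling Design with Small Overlaps Attains the Information Limit of Noisy Group Testing at Low Load or High Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noisy group testing with a deterministic pooling design. Each pool contains $d$ clones, each clone enters $k=\Theta(\log d)$ pools, and two pools share at most $d^{o(1)}$ clones. Any Steiner system with blocks of logarithmic size is an example. We assume an explicit condition on the observation channel and on the load, which is the mean number of positive clones in a pool. Under this condition we prove that \emph{every} such design asymptotically extracts the largest amount of information possible for its number and size of pools. No randomness, symmetry or further structure is required. If, in addition, two clones share $o(k)$ pools, the posterior passes from recovering almost no positive clone to recovering almost all of them exactly at the information limit.

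The condition holds at small load for every channel whose outcome probabilities are all positive. It holds at the capacity-achieving load when all likelihood ratios lie in $[1/2,2]$, and for the binary symmetric channel with error probability in $[1/4,1/2)$. On these channels every such Steiner system achieves Shannon capacity for approximate recovery.
\end{abstract}

\section{Introduction}

Group testing finds a few positive items in a large population by assaying groups of items, called pools. In DNA library screening the items are clones, the pools are fixed in advance, and the assay is noisy. One therefore ranks the clones by their posterior probabilities of being positive. The pooling design determines how informative these probabilities are.

Kanamori, Uehara and Jimbo \cite{KUJ} proposed to choose the design by minimizing the largest overlap between two pools. They were led to this criterion by the leading term in the bias of loopy belief propagation (BP) \cite{ITA}, and they showed that a balanced incomplete block design (BIBD) is optimal for it. This leaves a more basic question. Is small overlap enough to make a design good at finding the positive clones?

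For random designs the limits are well understood. Approximate recovery is possible down to the number of pools given by Shannon capacity \cite{SC}, and a spatially coupled design achieves this efficiently \cite{CHH}. Thresholds for exact recovery are given in \cite{CS,CHH}. In the noiseless case the transition is known to be all-or-nothing \cite{TAS,NZ,CGH}. These proofs average over the design. For designs built from codes and block designs, \cite{BM,IKWO} analyse decoders that examine each clone separately, and \cite{IKWO} obtains the optimal order of the number of pools. Such decoders stop short of the information limit. To our knowledge, no earlier result derives that limit from the overlap alone.

We answer the question affirmatively under an explicit condition on the channel and the load, which we call admissibility. For every regular design with small overlaps and logarithmically many pools per clone, the mutual information between labels and outcomes equals its elementary upper bound to leading order. We also locate the transition of the posterior, and compare the posterior with the first sweep of BP. Admissibility requires either low load or high noise. It covers the screening channel of \cite{KST} at the loads of the two large experiments in \cite{KUJ}. It does not cover noiseless tests. The results are asymptotic and concern the exact posterior, for which we give no efficient algorithm.

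The proof differentiates the mutual information in two ways, by disclosing positive clones and by reading more pools. This is in the spirit of the area theorem \cite{MMU} and its use for Reed--Muller codes \cite{KKM,RP}, and of the Hamilton--Jacobi approach to mean-field models \cite{Mou}. The results on Reed--Muller codes rely on a large symmetry group, and our designs need have none. We replace symmetry by a stability property: a positive clone that cannot be located has almost no effect on the predictions for its pools. Small overlap gives this property because the clones of one pool reach the other pools through nearly disjoint sets, as in the lower bound of Katz and Trevisan \cite{KT}.

Section~\ref{sec:prelim} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:partial} computes the two derivatives, and Section~\ref{sec:stab} proves the stability property. The theorems are proved in Section~\ref{sec:proofs}. Section~\ref{sec:num} verifies admissibility, and Section~\ref{sec:concl} discusses what remains open.

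\section{Preliminaries of Noisy Group Testing}\label{sec:prelim}

There are $n$ clones and $m$ pools. A pool $r$ is a subset of $\{1,\dots,n\}$. The design is \emph{regular}: each pool has $d$ clones and each clone lies in $k$ pools, so that $nk=md$. Put $\lambda=\max_{r\ne s}|r\cap s|$. The design is a \emph{packing} if $\lambda=1$. It is a BIBD if $|r\cap s|=\lambda$ for all $r\neq s$, and a Steiner system if both hold. We consider arbitrary sequences of regular designs with
\begin{equation}\label{eq:regime}
k\to\infty,\qquad \frac1k\log\frac d\lambda\to R\in(0,\infty).
\end{equation}
Logarithms are natural. We write $\avg_i$ and $\avg_r$ for averages over all clones and all pools.

The labels $X_i\in\{0,1\}$ are independent, with $\Pp(X_i=1)=p=1-e^{-\nu/d}$. The fixed number $\nu>0$ is the \emph{load}. The state of pool $r$ is $Z_r=\max_{i\in r}X_i$. Writing $\pi_x=1-e^{-x}$, we have $\Pp(Z_r=1)=\pi:=\pi_\nu$. Given $X$, the outcomes $S_r$ are independent with laws $W_{Z_r}$. The channel $W=(W_0,W_1)$ consists of two distinct, fixed, \emph{strictly positive} distributions on a finite set. The marginal posterior is $\mu_i=\Pp(X_i=1\mid S)$.

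Let $W_q=(1-q)W_0+qW_1$ and $W'=W_1-W_0$. Let $D(\cdot\|\cdot)$ be the Kullback--Leibler divergence, and let $\kl(a,b)$ be its value for Bernoulli laws. A pool that is positive with probability $q$ carries the information
\[
C(q)=(1-q)D(W_0\|W_q)+qD(W_1\|W_q),
\]
and $\max_qC(q)$ is the Shannon capacity. Every design with $m$ pools of size $d$ satisfies
\begin{equation}\label{eq:upper}
I(X;S)\le\min\{H(X),\,mC(\pi)\}.
\end{equation}

To state our condition, define for $0\le q,v<1$
\begin{gather*}
J(q)=\sum_y\frac{W'(y)^2}{W_q(y)},\qquad
\Delta(q)=\int_q^1J=\sum_yW'(y)\log\frac{W_1(y)}{W_q(y)},\\
\varphi_v(q)=(1-q)\sum_y\frac{W_v(y)W_0(y)}{W_q(y)}=(1-q)\{1+q(q-v)J(q)\},\\
\omega(v)=\sup_{0\le q<1}\frac{\varphi_v(q)}{\Delta(q)},\qquad
\zeta(v)=\omega(v)\,\frac{D(W_v\|W_1)}{1-v},\\
\Gamma_x(v)=(1-\pi_x)D(W_v\|W_0)+\pi_xD(W_v\|W_1).
\end{gather*}
The functions $J,\Delta,\varphi_v,\Gamma_x$ are extended to $q=1$ and $v=1$ by the same formulas. The quantity $\varphi_v(q)$ is the mean posterior probability that a pool is negative, when it was believed positive with probability $q$ and its outcome is drawn from $W_v$. The quantity $\Gamma_x(v)$ is the large-deviation cost for noise alone to make a pool's outcome look like $W_v$.

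\begin{definition}\label{def:adm}
The pair $(W,\nu)$ is \emph{admissible} if there is $v_0\in(0,1)$ such that $\Gamma_\nu(v_0)\le C(\pi)/\nu$ and
\begin{equation}\label{eq:adm}
\zeta(v)<1-\pi,\qquad \Gamma_\nu(v)<\kl(1-\zeta(v),\pi)\qquad\text{for all }v\in[v_0,1).
\end{equation}
\end{definition}

This condition does not involve the design. Put $g_x=D(W_1\|W_{\pi_x})$ and $\Psi(x)=e^xC(\pi_x)$. The following facts are proved in Appendix~\ref{app:calc}.

\begin{lemma}\label{lem:calc}
(a) $\Psi$ is increasing and strictly concave, $\Psi(0)=0$, and $\Psi'(x)=e^xg_x$. Hence $g_x<C(\pi_x)/x<\Gamma_x(1)$ for $x>0$.

(b) $\Gamma_x$ is convex, $\omega$ and $\zeta$ are nonincreasing, and $D(W_v\|W_1)=\int_v^1\Delta$.

(c) If $(W,\nu)$ is admissible, then so is $(W,x)$ for every $x\in(0,\nu]$, with the same $v_0$.
\end{lemma}

\section{Relation between Pooling Design and Information}\label{sec:main}

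The first theorem says that the largest overlap alone guarantees the information.

\begin{theorem}\label{thm:info}
Let $(W,\nu)$ be admissible. Every sequence of regular designs satisfying \eqref{eq:regime} has
\begin{equation}\label{eq:main}
\liminf\frac{I(X;S)}m\ \ge\ \min\{\nu R,\ C(\pi)\}.
\end{equation}
If also $\log\lambda=o(k)$, then $H(X)/m\to\nu R$ and
\[
I(X;S)=\min\{H(X),\,mC(\pi)\}+o(m).
\]
\end{theorem}

In the second case the design attains \eqref{eq:upper}. Thus no design with the same $n,m,d$, random or not, is asymptotically more informative. The dependence on $\lambda$ in \eqref{eq:main} is sharp, since replacing each clone of a packing by $\lambda$ copies gives equality.

The second theorem describes the posterior on the two sides of the limit $m=H(X)/C(\pi)$.

\begin{theorem}\label{thm:post}
Let $(W,\nu)$ be admissible, and consider any sequence of regular designs with \eqref{eq:regime} and $\log\lambda=o(k)$.

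(a) Suppose that $\nu R<C(\pi)$ and that any two clones share $o(k)$ pools, uniformly; the latter is automatic for packings. Then $\sum_i\E|X_i-\mu_i|=o(np)$. In particular, declaring $i$ positive when $\mu_i>1/2$ makes $o(np)$ errors in expectation.

(b) Suppose that $\nu R>C(\pi)$. For a uniformly chosen clone $i$, conditioned on $X_i=1$,
\[
\frac1k\log\frac{\mu_i}p\to g_\nu\quad\text{in probability},\qquad\text{and}\quad g_\nu<R.
\]
Consequently, any list of $O(np)$ clones computed from $S$ contains $o(np)$ positive clones in expectation.
\end{theorem}

The next statement gives the cases in which we have verified admissibility.

\begin{proposition}\label{prop:adm}
The pair $(W,\nu)$ is admissible in each of the following cases.

(a) $W$ is any strictly positive channel and $\nu\le\nu_0(W)$, for some $\nu_0(W)>0$.

(b) $1/2\le W_1(y)/W_0(y)\le2$ for all $y$, and $\pi\le0.53$. This range contains the maximizer of $C$.

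(c) $W$ is binary symmetric with error probability in $[1/4,1/2)$, and $\pi\le1/2$. This range contains the maximizer of $C$.

(d) $W_0=(0.871,0.016,0.035,0.078)$, $W_1=(0.05,0.11,0.27,0.57)$, and $\nu\le0.15$.
\end{proposition}

In cases (b) and (c), take the load at which $C(\pi)$ is the capacity. Then every sequence of packings satisfying \eqref{eq:regime} achieves Shannon capacity for approximate recovery. Case (d) is the screening channel of \cite{KST}, as tabulated in \cite{KUJ}. The two large experiments of \cite{KUJ} have $pd=0.144$ and $pd=0.128$.

\begin{example}\rm
Take the points of the affine space $\mathbb F_q^t$ as pools and its lines as clones. This is a Steiner system with $k=q$ and $d=(q^t-1)/(q-1)$. It satisfies \eqref{eq:regime} when $t=\lceil Rq/\log q\rceil$ and $q\to\infty$, so both theorems apply.

Next let $m$ be prime and let $B\subset\mathbb F_m$ be \emph{any} set of size $k\sim R^{-1}\log m$. The blocks $aB+b$ with $a\ne0$ form a BIBD with $\lambda=k(k-1)$. Theorem~\ref{thm:info} and Theorem~\ref{thm:post}(b) apply to it.
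\end{example}

\begin{example}\rm
Start BP at the prior. After one sweep its odds for clone $i$ are
\[
\frac p{1-p}\prod_{r\ni i}\frac{W_1(S_r)}{W_{\pi'}(S_r)},\qquad \pi'=1-(1-p)^{d-1}.
\]
For a positive clone these odds are $p\,e^{kg_\nu+o(k)}$, by the law of large numbers. Consider packings satisfying \eqref{eq:regime} and an admissible pair.

If $R>C(\pi)/\nu$, then by Theorem~\ref{thm:post}(b) one sweep already gives the true posterior of a typical positive clone up to a factor $e^{o(k)}$. If $g_\nu<R<C(\pi)/\nu$, the one-sweep belief tends to $0$ while the true posterior tends to $1$. This window is never empty, by Lemma~\ref{lem:calc}(a). In case (c) with $\pi=1/2$, the exact posterior needs $\log2\approx0.69$ times as many pools as one sweep does.
\end{example}

\section{Partial Observation and the Two Derivatives}\label{sec:partial}

Throughout Sections~\ref{sec:partial}--\ref{sec:proofs} we assume \eqref{eq:regime} and that $(W,\nu)$ is admissible.

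Give each clone an independent Poisson process of \emph{marks} on $[0,\nu]$ with intensity $1/d$, and let $X_i=1$ if clone $i$ has a mark. A pool contains the marks of its clones. Give each pool an independent uniform number in $[0,1]$.

Fix $x\in(0,\nu]$ and $u\in(0,1]$. A mark is \emph{hidden} if it lies in $[0,x]$, and \emph{disclosed} otherwise. A pool is \emph{open} if it contains no disclosed mark, and \emph{read} if its number is at most $u$. Let $U$ be the set of read pools and $N_r$ the number of hidden marks in $r$. The observation $O=O(x,u)$ consists of the disclosed marks, $U$ and $S_U$. Put
\[
\Phi(x,u)=\frac1m I(\text{hidden marks};S_U\mid\text{disclosed marks},U),\qquad G(x)=e^{-\nu}\Psi(x).
\]
Then $\Phi(\nu,1)=I(X;S)/m$ and $\Phi(x,0)=0$. A pool is open and read with probability $w=ue^{x-\nu}$, and we have $uG(x)=wC(\pi_x)$ and $uG'(x)=wg_x$. The terms $o(\cdot)$ below are for fixed parameters and are uniform in the clone and the pool.

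\paragraph{Independence along a clone.}
Fix a clone $i$. Each pool of $i$ has at most $k\lambda$ clones that lie in another pool of $i$. Replace the marks of these clones by independent copies, one for each pool. This couples the mark processes of the $k$ pools of $i$ with $k$ independent Poisson processes of unit intensity. The coupling fails with probability at most
\begin{equation}\label{eq:tau}
\tau=2\nu k^2\lambda/d=e^{-Rk+o(k)}.
\end{equation}
Hidden marks are independent of the disclosed marks and of $U$. So, even given the latter, the indicators $\one\{N_s>0\}$ for $s\ni i$ are within total variation $\tau$ of independent Bernoulli$(\pi_x)$ variables.

\paragraph{Adding a mark.}
Let $A$ be the set of open read pools of $i$, and let $\xi$ be $O$ with $S_A$ removed. Let $\sigma$ be the conditional law of $(\one\{N_s>0\})_{s\in A}$ given $\xi$. The conditional law of $S_A$ given $\xi$ is
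\[
\rho(y)=\sum_{z\in\{0,1\}^A}\sigma(z)\prod_{s\in A}W_{z_s}(y_s).
\]
With $W_v^A$ the product law, define the following function of $\xi$:
\[
L_i(v)=D(W_v^A\|\rho),\qquad L_i=L_i(1).
\]
Changing one coordinate of $y$ changes $\log(W_v^A(y)/\rho(y))$ by at most a constant depending on $W$. The Efron--Stein inequality therefore gives, for every $\xi$ and $v$,
\begin{equation}\label{eq:conc}
\E_{y\sim W_v^A}\Big(\log\frac{W_v^A(y)}{\rho(y)}-L_i(v)\Big)^2=O(k).
\end{equation}

Let $O^i$ be obtained from $O$ by redrawing the outcomes of all open pools of $i$ independently from $W_1$. This is the observation after an extra hidden mark is added to $i$, and it has the same $\xi$. Its law $P^i$ has density $W_1^A(S_A)/\rho(S_A)$ with respect to the law $P$ of $O$. Let $\Lambda_i$ be the logarithm of this density, evaluated at $O^i$. Then $\E\Lambda_i=\E L_i=D(P^i\|P)$, and $\E|\Lambda_i-L_i|=O(\sqrt k)$ by \eqref{eq:conc}.

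\begin{lemma}\label{lem:deriv}
For each design, $\Phi$ is smooth and
\begin{equation}\label{eq:deriv}
\Phi_x=\frac1k\avg_i\E L_i,\qquad \Phi_u=\avg_r\E\big[\one\{r\text{ is open}\}\,C(q_r)\big],
\end{equation}
where $q_r$ is the probability of $N_r>0$ given the disclosed marks, $U\setminus\{r\}$ and $S_{U\setminus\{r\}}$. Moreover, $0\le\Phi_x\le D(W_1\|W_0)$. The derivative $\Phi_x$ is nondecreasing in $u$ and nonincreasing in $x$, and $\Phi_u$ is nonincreasing in $u$.
\end{lemma}

\begin{proof}
Sum over $U$ and over the set of clones with a disclosed mark. This writes $\Phi$ as a finite sum of smooth functions, since all outcomes have positive probability.

By the chain rule, $m\{\Phi(x+\epsilon,u)-\Phi(x,u)\}$ is the information in $S_U$ about the marks in $(x,x+\epsilon]$, given $U$ and the later marks. The cases of no such mark and of several such marks contribute $O(\epsilon^2)$. A single mark at $i$ contributes $(\epsilon/d)D(P^i\|P)+O(\epsilon^2)$. Since $n/(md)=1/k$, the first formula follows. (This is the usual derivative for Poisson observations; compare \cite{GSV}.)

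Reading pool $r$ adds the information $C(q_r)$ if $r$ is open, and none otherwise. This gives the second formula.

The bound on $\Phi_x$ follows from convexity of the divergence. Increasing $u$ or decreasing $x$ refines the observation, so it increases $D(P^i\|P)$. Concavity of $C$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:L}
(a) If $uG'(x)<R$, then $\Pp\big(L_i<(uG'(x)-\epsilon)k\big)\to0$ for each $\epsilon>0$.

(b) Let $L_i^+$ be defined as $L_i$, but at $(x,u+\gamma)$, where $0<\gamma\le1-u$. Then
\[
\E|L_i^+-L_i|\le\E(L_i^+-L_i)+O(\sqrt k).
\]
\end{lemma}

\begin{proof}
(a) Let $\mathcal E$ be the set of observations with
\[
\sum_{s\in A}\log\frac{W_1(S_s)}{W_{\pi_x}(S_s)}\ge(wg_x-\epsilon)k.
\]
The law of large numbers and \eqref{eq:tau} give $P^i(\mathcal E)\to1$. Markov's inequality and \eqref{eq:tau} give $P(\mathcal E)\le e^{-(wg_x-\epsilon)k}+\tau$. Therefore
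\[
\Pp\big(\Lambda_i\le(wg_x-2\epsilon)k\big)\le o(1)+e^{(wg_x-2\epsilon)k}P(\mathcal E)\to0.
\]
Since $\epsilon$ is arbitrary and $\E|\Lambda_i-L_i|=O(\sqrt k)$, the claim follows.

(b) Let $\Lambda_i^+$ be the log-likelihood ratio at $(x,u+\gamma)$. A change of measure gives $\E e^{\Lambda_i-\Lambda_i^+}=1$, so $\E(\Lambda_i-\Lambda_i^+)_+\le1$. By \eqref{eq:conc}, $\E(L_i-L_i^+)_+=O(\sqrt k)$.
\end{proof}

\section{Stability of the Prediction for a Pool}\label{sec:stab}

A clone with $L_i\le(R-\delta)k$ would be hard to locate if it were positive. We show that making such a clone positive hardly changes the prediction for any one of its pools. The idea is to switch the clone on gradually. We first check that it remains hard to locate on the way, and this is where admissibility is used.

\begin{lemma}\label{lem:barrier}
Let $\delta>0$ and $uG(x)/x\le R-\delta$. Then
\[
\Pp\Big(L_i\le(R-\delta)k\ \text{ and }\max_{v_0\le v\le1}L_i(v)>(R-\delta/2)k\Big)\to0.
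\]
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_x$ and $L(v)=L_i(v)$. By Lemma~\ref{lem:calc}(c), $w\Gamma(v_0)\le uG(x)/x\le R-\delta$.

Let $|z|$ be the number of ones in $z$. By \eqref{eq:tau} and Markov's inequality, with probability $1-o(1)$ we have $|A|=wk+O(k^{2/3})$ and $\E_\sigma|z|=\pi_x|A|+O(k^{2/3})$. On this event, convexity of the divergence gives, uniformly in $v$,
\[
L(v)\le\E_\sigma\sum_{s\in A}D(W_v\|W_{z_s})=kw\Gamma(v)+o(k).
\]
If $w\Gamma(1)\le R-\delta$, convexity of $\Gamma$ finishes the proof. Otherwise choose $v_1\in[v_0,1)$ with $w\Gamma(v_1)=R-\delta$. The same bound handles $[v_0,v_1]$, and it remains to treat $[v_1,1]$.

By \eqref{eq:adm} at load $x$, there are $\zeta'\in(\zeta(v_1),1-\pi_x)$ and $\epsilon\in(0,\delta/3)$ with
\[
R-\delta+3\epsilon<w\,\kl(1-\zeta',\pi_x).
\]
Let $\mathcal B=\{z:|z|\ge(1-\zeta')|A|\}$. The Chernoff bound, \eqref{eq:tau} and Markov's inequality show that, with probability $1-o(1)$,
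\[
\sigma(\mathcal B)\le k\big(e^{-|A|\kl(1-\zeta',\pi_x)}+\tau\big)\le e^{-(R-\delta+3\epsilon)k}.
\]
Fix $\xi$ with these properties and with $L(1)\le(R-\delta)k$.

Suppose that $v\in[v_1,1]$ satisfies $L(v)\le(R-\delta+\epsilon)k$. Draw $y\sim W_v^A$, and let $\sigma(\cdot\mid y)$ be the posterior of $z$ in the mixture $\rho$. By \eqref{eq:conc}, the ratio $W_v^A(y)/\rho(y)$ is at most $e^{(R-\delta+2\epsilon)k}$ except with probability $O(1/k)$. Since $\sum_y\rho(y)\sigma(\mathcal B\mid y)=\sigma(\mathcal B)$, we obtain
\[
\E_y\,\sigma(\mathcal B\mid y)\le O(1/k)+e^{(R-\delta+2\epsilon)k}\sigma(\mathcal B)=o(1).
\]
For large $k$, uniformly in such $v$, it follows that $\sum_{s\in A}\E_y\,\sigma(z_s=0\mid y)\ge\zeta(v_1)|A|$.

Let $\hat q_s=\sigma(z_s=1\mid y_{A\setminus s})$. Averaging over $y_s$ gives
\[
\E_y\,\sigma(z_s=0\mid y)=\E_y\varphi_v(\hat q_s)\le\E_y\varphi_{v_1}(\hat q_s)\le\omega(v_1)\,\E_y\Delta(\hat q_s).
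\]
Hence $\sum_s\E_y\Delta(\hat q_s)\ge|A|\,D(W_{v_1}\|W_1)/(1-v_1)$.

Now differentiate $L$ one coordinate at a time. Under $\rho$, the conditional law of $y_s$ given $y_{A\setminus s}$ is $W_{\hat q_s}$, and $W'$ sums to zero. Thus
\begin{align*}
L'(v)&=\sum_{s\in A}\E_y\sum_{y'}W'(y')\log\frac{W_v(y')}{W_{\hat q_s}(y')}
=\sum_{s\in A}\E_y\big[\Delta(\hat q_s)-\Delta(v)\big]\\
&\ge|A|\Big\{\frac{D(W_{v_1}\|W_1)}{1-v_1}-\Delta(v)\Big\}.
\end{align*}

Let $v_*$ be the least number in $[v_1,1]$ such that $L\le(R-\delta+\epsilon)k$ on $[v_*,1]$. For $v\in[v_*,1]$, integration gives
\[
L(v)\le L(1)+|A|\Big\{D(W_v\|W_1)-\frac{1-v}{1-v_1}D(W_{v_1}\|W_1)\Big\}\le L(1),
\]
where the last step is convexity of $v\mapsto D(W_v\|W_1)$. In particular $L(v_*)\le(R-\delta)k$. By continuity $v_*=v_1$, which proves the lemma.
\end{proof}

For the rest of this section fix $\delta,\gamma>0$ such that
\begin{equation}\label{eq:region}
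u+\gamma\le1,\qquad (u+\gamma)G(x)/x\le R-\delta.
\end{equation}
Write $O_+=O(x,u+\gamma)$, and define $O_+^i$ accordingly. We obtain $O$ from $O_+$ by \emph{dropping} each read pool independently with probability $\gamma/(u+\gamma)\ge\gamma$.

Let $\chi$ be the continuous function that equals $1$ on $(-\infty,R-2\delta]$, equals $0$ on $[R-\delta,\infty)$, and is linear in between. Put
\[
\chi_i=\chi(L_i/k),\qquad \chi_i^+=\chi(L_i^+/k),\qquad \beta=\avg_i\E\chi_i.
\]

\begin{lemma}\label{lem:stab}
Let $r$ be a pool, and let $h(O)\in[0,1]$ be any function that vanishes when $r$ is read. For a value $o$ of $O_+$, let $f(o)$ be the mean of $h$ over the random dropping applied to $o$. Then, uniformly in $r$ and $h$,
\[
\frac1d\sum_{i\in r}\E\big[\chi_i^+\,|f(O_+^i)-f(O_+)|\big]\to0.
\]
\end{lemma}

\begin{proof}
Fix $\eta>0$ such that $1/\eta$ is an integer and $2\eta\log(1/\gamma)<\delta/8$. Then fix $\epsilon>0$. Note that $f$ does not depend on the outcome of $r$.

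\emph{Step 1: few clones are influential.}
For a set $T$ of read pools other than $r$, let $f_T(o)$ be the mean of $h$ given that all pools of $T$ are dropped. Call $T$ \emph{influential at $o$} if $|T|\le2\eta k$ and $|f_T(o)-f(o)|>\epsilon$. Call $i\in r$ \emph{influential at $o$} if some influential set consists of pools of $i$.

For disjoint sets $T$, the events that $T$ is dropped are independent. Their centred and normalized indicators are therefore orthonormal. Bessel's inequality gives
\[
\sum_T\gamma^{|T|}\big(f_T(o)-f(o)\big)^2\le1
\]
for any disjoint family of nonempty sets. So a maximal disjoint family of influential sets covers at most $2\eta k\,\epsilon^{-2}\gamma^{-2\eta k}$ pools. Every influential clone lies in one of these pools, and each of them meets $r$ in at most $\lambda$ clones. For large $k$ and every $o$, we conclude that
\begin{equation}\label{eq:few}
\#\{i\in r:\ i\text{ is influential at }o\}\le d\,e^{-(R-\delta/8)k}.
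\end{equation}

\emph{Step 2: a path from $O_+$ to $O_+^i$.}
Fix $i\in r$, and let $A$ refer to the level $u+\gamma$. Independently for each $s\in A$, replace $S_s$ by a sample from $W_{v_0}$ at a uniform time in $[0,1]$. Then replace it by its value in $O_+^i$ at an independent uniform time in $[1,2]$. Call the result at time $t$ $O_t$, so that $O_0=O_+$ and $O_2=O_+^i$.

We claim that for each fixed $t$, uniformly over sets $\mathcal E$ of observations,
\begin{equation}\label{eq:change}
\Pp(O_t\in\mathcal E,\ \chi_i^+>0)\le e^{(R-\delta/4)k}\,\Pp(O_+\in\mathcal E)+o(1).
\end{equation}

For $t\le1$, condition on all marks and on the read pools. The outcomes on $A$ are then independent with laws $(1-t)W_{Z_s}+tW_{v_0}$. Their log-density with respect to $\prod_{s\in A}W_{Z_s}$ has variance $O(k)$ and mean at most $\sum_{s\in A}D(W_{v_0}\|W_{Z_s})$. By \eqref{eq:tau}, \eqref{eq:region} and Lemma~\ref{lem:calc}(c), this sum is at most $(R-\delta)k+o(k)$ with probability $1-o(1)$.

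For $t\ge1$, condition on $\xi$. The outcomes on $A$ have law $W_v^A$ with $v=v_0+(t-1)(1-v_0)$. By Lemma~\ref{lem:barrier} and \eqref{eq:conc}, on $\{\chi_i^+>0\}$ their log-density with respect to $\rho$ is at most $(R-\delta/4)k$, except with probability $o(1)$. In both cases a change of measure gives \eqref{eq:change}.

\emph{Step 3: moving along the path.}
Apply \eqref{eq:change} to the set of observations at which $i$ is influential, and average over $i\in r$. By \eqref{eq:few}, the average probability that $\chi_i^+>0$ and $i$ is influential at $O_t$ is at most $e^{-\delta k/8}+o(1)$. We use this at the finitely many times $t=0,\eta,\dots,2$.

With probability $1-o(1)$, any two consecutive observations on this grid differ in at most $2\eta k$ outcomes. Let $T$ be the set of pools other than $r$ where they differ. Then $f_T$ takes the same value at both. If $i$ is influential at neither, the two values of $f$ differ by at most $2\epsilon$.

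Adding over the $2/\eta$ steps, the quantity in the lemma is at most $4\epsilon/\eta+o(1)$. Finally let $\epsilon\to0$.
\end{proof}

Stability implies that the clones that cannot be located act on a pool like an independent Poisson background. Reading the pool must then reveal a corresponding amount of information.

\begin{lemma}\label{lem:pool}
Under \eqref{eq:region}, there is a constant $K=K(W,\nu)$ such that
\[
\Phi_u(x,u)\ge\beta G(x)-\frac K{(1-u)\delta}\big\{\Phi_x(x,u+\gamma)-\Phi_x(x,u)\big\}-o(1).
\]
\end{lemma}

\begin{proof}
Let $B_r$ be the event that $r$ is open and not read in $O$. Put
\[
P_j=\Pp(N_r=j\mid O),\qquad a_r=\frac1d\sum_{i\in r}\chi_i,\qquad
e_r=\sum_{j\ge0}\big(xa_rP_j-(j+1)P_{j+1}\big)_+.
\]
All of these are functions of $O$.

Fix $j$. Let $h$ be the indicator of the event that $B_r$ holds and $xa_rP_j>(j+1)P_{j+1}$. We use the Poisson identity $\E[N\phi(N)]=\theta\,\E\phi(N+1)$, valid for $N$ Poisson with mean $\theta$. Applying it to the hidden marks of each clone of $r$, and then using Lemma~\ref{lem:stab}, we get
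\begin{align*}
\E\big[(j+1)\one\{N_r=j+1\}h(O)\big]
&=\frac xd\sum_{i\in r}\E\big[\one\{N_r=j\}f(O_+^i)\big]\\
&\ge\frac xd\sum_{i\in r}\E\big[\one\{N_r=j\}\chi_i^+f(O_+)\big]-o(1)\\
&=\frac xd\sum_{i\in r}\E\big[\one\{N_r=j\}\chi_i^+h(O)\big]-o(1).
\end{align*}
Thus the $j$th term of $\E[\one_{B_r}e_r]$ is at most
\[
\frac xd\sum_{i\in r}\E\big[\one\{N_r=j\}|\chi_i-\chi_i^+|\big]+o(1).
\]
That term is also at most $x\Pp(N_r=j)$, and $N_r$ is Poisson with mean $x$. So we may sum over $j$. Since $\chi$ is $(1/\delta)$-Lipschitz, Lemmas~\ref{lem:deriv} and \ref{lem:L}(b) yield
\begin{equation}\label{eq:err}
\avg_r\E[\one_{B_r}e_r]\le\frac x\delta\big\{\Phi_x(x,u+\gamma)-\Phi_x(x,u)\big\}+o(1).
\end{equation}

The generating function $F(t)=\sum_jP_jt^j$ satisfies $F'\ge xa_rF-e_r$ on $[0,1]$. Integrating $(e^{-xa_rt}F(t))'\ge-e_r$ over $[0,1]$ gives $P_0\le e^{-xa_r}+e_r$.

If $P_0\le e^{-xa_r}$, then $C(1-P_0)=P_0\Psi(-\log P_0)\ge P_0\Psi(xa_r)$. Otherwise $P_0$ is within $e_r$ of $e^{-xa_r}$, where this inequality is an equality, and $C$ is Lipschitz. In both cases, concavity of $\Psi$ gives
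\begin{equation}\label{eq:poolinfo}
C(1-P_0)\ge P_0\,a_r\Psi(x)-K'e_r
\end{equation}
with $K'=K'(W,\nu)$.

By \eqref{eq:tau} and the law of large numbers, the fraction of pools of a given clone that are unread and have no mark tends to $(1-u)e^{-\nu}$ in probability. Exchanging the sums over pools and clones, we obtain
\[
\avg_r\E[\one_{B_r}P_0a_r]=\avg_r\E\big[\one_{B_r}\one\{N_r=0\}a_r\big]=\beta(1-u)e^{-\nu}+o(1).
\]
Finally, \eqref{eq:deriv} can be written as $\Phi_u=(1-u)^{-1}\avg_r\E[\one_{B_r}C(1-P_0)]$. Combining this with \eqref{eq:err} and \eqref{eq:poolinfo} proves the lemma.
\end{proof}

\section{Proofs of the Theorems}\label{sec:proofs}

The fraction $\beta$ is unknown, and may depend on the design. It cancels when the two derivatives are combined in the right direction.

\begin{proof}[Proof of Theorem~\ref{thm:info}]
We prove, for all $x_1\in(0,\nu]$ and $u_1\in(0,1]$, that
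\begin{equation}\label{eq:general}
\liminf\Phi(x_1,u_1)\ge\min\{x_1R,\ u_1G(x_1)\}.
\end{equation}

Choose $\max\{0,x_1R-u_1G(x_1)\}<c_0<c_1<x_1R$. For $c\in[c_0,c_1]$ consider the curve
\[
u_c(x)=\frac{xR-c}{G(x)},\qquad c/R\le x\le x_1.
\]
On it, $uG'(x)\le uG(x)/x=R-c/x\le R-c_0/\nu$. Hence
\[
u_c'(x)=\frac{R-uG'(x)}{G(x)}
\]
is positive and bounded, and $u_c(x)\le u_{c_0}(x_1)<u_1$. So \eqref{eq:region} holds on all these curves when $\delta$ and $\gamma$ are small enough.

Consider a point of a curve with $u>0$. If $\chi_i<1$, then $L_i>(R-2\delta)k$. Together with Lemma~\ref{lem:L}(a) and \eqref{eq:deriv}, this gives
\[
\Phi_x\ge\beta\,uG'(x)+(1-\beta)(R-2\delta)-o(1).
\]
Add $u_c'(x)$ times the inequality of Lemma~\ref{lem:pool}. The result is
\[
\frac{d}{dx}\Phi(x,u_c(x))\ge R-2\delta-\frac{K_1}\delta\big\{\Phi_x(x,u+\gamma)-\Phi_x(x,u)\big\}-o(1),
\]
where $K_1$ does not depend on $\delta$ or $\gamma$.

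Integrate in $x$ and average over $c\in[c_0,c_1]$. The amount by which this inequality can fail is bounded and tends to zero pointwise, so its integral tends to zero. For fixed $x$, the map $c\mapsto u_c(x)$ is affine with slope $-1/G(x)$, and $\Phi_x$ is bounded and monotone in $u$. The term in braces therefore integrates to $O(\gamma)$, uniformly in the design.

Each curve starts at $u=0$, where $\Phi=0$. Also $\Phi(x_1,u_1)\ge\Phi(x_1,u_c(x_1))$. Hence
\[
\liminf\Phi(x_1,u_1)\ge x_1R-c_1-2\delta\nu-O(\gamma/\delta).
\]
Let $\gamma\to0$, then $\delta\to0$, and then let $c_1$ decrease to its lower limit. This proves \eqref{eq:general}, and the case $(x_1,u_1)=(\nu,1)$ is \eqref{eq:main}.

For the upper bound, the outcomes are conditionally independent given the marks, so $\Phi(x,u)\le uG(x)$. Given the disclosed marks, they depend on the hidden marks only through the set of clones that have one. This set has entropy $(1+o(1))\,mx(\log d)/k$. If $\log\lambda=o(k)$, then $(\log d)/k\to R$, and so
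\begin{equation}\label{eq:limit}
\Phi(x,u)\to\min\{xR,\ uG(x)\}.
\end{equation}
Taking $(x,u)=(\nu,1)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Here $p=e^{-Rk+o(k)}$ and $np\sim\nu m/k$.

(a) Choose $u<1$ with $uC(\pi)>\nu R$. By \eqref{eq:limit} and concavity in $u$,
\[
\avg_r\E\,C(q_r)=\Phi_u(\nu,1)\le\frac{\Phi(\nu,1)-\Phi(\nu,u)}{1-u}\to0.
\]
By \eqref{eq:integrals} in the appendix, $C(q)\ge\frac12q(1-q)\min J$. Hence $\avg_r\E\,\mathrm{Var}(Z_r\mid S)\to0$.

Draw $X'$ from the posterior, independently of $X$ given $S$, and let $Z'$ be its pool states. Then $\avg_r\Pp(Z_r\ne Z_r')\to0$. The count $M_r=\sum_{i\in r}X_i'$ has a bounded second moment, since $X'$ has the prior law. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:exposed}
\sum_r\E\big[M_r\one\{Z_r=0\}\big]=o(m).
\end{equation}

Lemma~\ref{lem:calc}(a) and \eqref{eq:adm} give $R<C(\pi)/\nu<\Gamma_\nu(1)\le\log(1/\pi)$. Choose $\eta>0$ with $1-2\eta>\pi$ and $\kl(1-2\eta,\pi)>R$. Call a clone \emph{exposed} if at least $\eta k$ of its pools have $Z_r=0$. By \eqref{eq:exposed}, the expected number of exposed clones with $X_i'=1$ is $o(m/k)=o(np)$.

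Next we bound the probability that $X_i=0$ and $i$ is not exposed. At most $k^2\lambda$ other clones share two or more pools with $i$. The probability that two of them are positive is at most $(k^2\lambda p)^2=o(p)$. Otherwise, these clones make only $o(k)$ pools of $i$ positive. The remaining clones make the pools of $i$ positive independently, each with probability at most $\pi$. They must do so for at least $(1-2\eta)k$ pools, which has probability at most $e^{-k\,\kl(1-2\eta,\pi)}=o(p)$.

It follows that
\[
\sum_i\E|X_i-\mu_i|=2\sum_i\Pp(X_i'=1,X_i=0)=o(np).
\]

(b) For $x<\nu$ close to $\nu$ we have $xR>G(x)$. By \eqref{eq:limit} and monotonicity of $\Phi_x$,
\[
\limsup\Phi_x(\nu,1)\le\frac{G(\nu)-G(x)}{\nu-x}.
\]
Letting $x\to\nu$ gives $\limsup\avg_i\E L_i/k\le G'(\nu)=g_\nu$ at $(x,u)=(\nu,1)$.

Since $g_\nu<C(\pi)/\nu<R$, Lemma~\ref{lem:L}(a) gives the matching lower bound in probability. Thus $L_i/k$ and $\Lambda_i/k$ tend to $g_\nu$ in probability for a uniform clone $i$. Conditioned on $X_i=1$, the observation has law $P^i$, so $\log(\mu_i/p)$ has the law of $\Lambda_i$. This proves the convergence.

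Put $\epsilon=(R-g_\nu)/2$. In expectation only $o(np)$ positive clones have $\mu_i>e^{-\epsilon k}$. Each of the other clones on a list is positive with conditional probability at most $e^{-\epsilon k}$. The last assertion follows.
\end{proof}

\section{Numerical Verification of Admissibility}\label{sec:num}

We prove Proposition~\ref{prop:adm}. By Lemma~\ref{lem:calc}(c), it suffices to treat the largest load in each case. By Lemma~\ref{lem:calc}(b), condition \eqref{eq:adm} holds on an interval from $a$ to $b$ if
\begin{equation}\label{eq:check}
\zeta(a)\le\bar\zeta<1-\pi\qquad\text{and}\qquad\max\{\Gamma_\nu(a),\Gamma_\nu(b)\}<\kl(1-\bar\zeta,\pi).
\end{equation}
Put $j=(\sum_y|W'(y)|)^2$. Appendix~\ref{app:calc} shows that
\begin{equation}\label{eq:omega}
\omega(v)\le\max\Big\{\frac1{jv+\Delta(v)},\ 1-v+\frac1{\max\{j,vJ(v)\}}\Big\}\le\frac1j+1-v.
\end{equation}
Table~\ref{tab:check} checks \eqref{eq:check} in cases (b)--(d), using the bounds derived below.

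\begin{table}[h]
\centering
\caption{Verification of \eqref{eq:check}. In each case $v_0$ is the left end of the first interval.}\label{tab:check}
\begin{tabular}{|c|c|c|c|c|}\hline
case & interval & $\bar\zeta$ & $\Gamma_\nu$ at most & $\kl(1-\bar\zeta,\pi)$ at least\\\hline
(b) $\pi=0.53$ & $[0.7,0.8]$ & 0.26 & 0.081 & 0.093\\
 & $[0.8,1)$ & 0.17 & 0.118 & 0.199\\\hline
(c) $\pi=0.5$ & $[0.79,0.9]$ & 0.16 & 0.227 & 0.253\\
 & $[0.9,1)$ & 0.08 & 0.275 & 0.414\\\hline
(d) $\nu=0.15$ & $[0.93,0.955]$ & 0.12 & 1.368 & 1.385\\
 & $[0.955,1)$ & 0.084 & 1.511 & 1.529\\\hline
\end{tabular}
\end{table}

\paragraph{Case (a).}
We have $\zeta(v)\to0$ as $v\to1$, so fix $v_0$ with $\zeta(v_0)<1/2$. As $\nu\to0$,
\[
\Gamma_\nu(v_0)\to D(W_{v_0}\|W_0)<D(W_1\|W_0)=\lim C(\pi)/\nu.
\]
Meanwhile $\Gamma_\nu$ stays bounded and $\kl(1/2,\pi)\to\infty$.

\paragraph{Case (b).}
Put $t=2q-1$ and $\theta_y=W'(y)/(2W_{1/2}(y))\in[-1/3,1/3]$. Then
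\[
J(q)=4\sum_yW_{1/2}(y)\frac{\theta_y^2}{1+\theta_yt},\qquad\sum_yW_{1/2}(y)\theta_y=0.
\]
Convexity in $\theta_y$ gives $J\le(4/9)/(1-t^2/9)\le1/2$. By \eqref{eq:integrals},
\[
\Gamma_\nu(v)\le\{0.47v^2+0.53(1-v)^2\}/4.
\]

Any two values of $J$ on $[1/2,1]$ have ratio at most $3/2$. Also $\Delta(q)/(1-q)\ge J((1+q)/2)$, by convexity of $J$. For $v\ge1/2$ we obtain
\[
D(W_v\|W_1)\le\tfrac34(1-v)^2\frac{\Delta(q)}{1-q},\qquad\varphi_v(q)\le(1-q)\frac{3-v}2 .
\]
Thus $\zeta(v)\le\frac38(1-v)(3-v)$. These bounds give the entries of the table.

To check $\Gamma_\nu(0.7)\le C(\pi)/\nu$, use \eqref{eq:integrals} to write the two sides as $\int_0^1K_\Gamma J\,dq$ and $\int_0^1K_CJ\,dq$, where
\[
K_\Gamma=0.47(0.7-q)_++0.53(q-0.7)_+,\qquad K_C=\min\{0.47q,\,0.53(1-q)\}/\nu.
\]
Direct integration gives
\[
\int(K_C-K_\Gamma)>0.0259,\qquad\Big|\int(K_C-K_\Gamma)t\Big|<0.0457,\qquad\int K_\Gamma t^2<0.0611.
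\]
For $|\theta|\le1/3$ we have $1-\theta t\le(1+\theta t)^{-1}\le1-\theta t+t^2/6$. Hence
\[
\int\frac{K_C-K_\Gamma}{1+\theta t}\,dq>0.0259-\frac{0.0457}3-\frac{0.0611}6>0,
\]
which is what we need.

It remains to locate the maximizer of $C$. We have $C'(\pi)=\int_0^1(\one\{q>\pi\}-q)J(q)\,dq$. The kernel changes sign once, from negative to positive, and $(1-t/3)/(1+\theta t)$ is nonincreasing in $t$. So it is enough to show that the integral is negative for the weight with $\theta=-1/3$. That weight is proportional to $1/(2-q)$, and at $\pi=0.53$ it gives $\log1.47-2\log2+1<0$. Therefore the maximizer is below $0.53$.

\paragraph{Case (c).}
Let the error probability be $(1-\theta)/2$, with $0<\theta\le1/2$. Then $j=4\theta^2$ and $J(q)=4\theta^2/\{1-\theta^2(2q-1)^2\}$. With $\psi(t)=\sum_{l\ge1}t^{2l}/\{2l(2l-1)\}$, at $\pi=1/2$ we have
\[
C(\pi)=\psi(\theta),\qquad\Gamma_\nu(v)=-\tfrac12\log(1-\theta^2)+\psi(\theta(2v-1)).
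\]
In the power series of $\Gamma_\nu(v)-C(\pi)/\log2$, the coefficients of $\theta^4,\theta^6,\dots$ are positive. So this difference, divided by $\theta^2$, increases with $\theta$. The function $\Gamma_\nu(v)$ also increases with $\theta$, as does the bound on $\zeta(v)$ from the right side of \eqref{eq:omega}.

It therefore suffices to take $\theta=1/2$. There $\Gamma_\nu(0.79)<0.187<0.188<C(\pi)/\nu$. Also $D(W_{0.79}\|W_1)<0.0273$ and $D(W_{0.9}\|W_1)<0.0065$, which give the values of $\bar\zeta$.

\paragraph{Case (d).}
Here $\Gamma_\nu(0.93)<1.297<1.309<C(\pi)/\nu$. We have $j>2.696$, $\Delta(0.93)>0.679$ and $J(0.93)>6.2$. By \eqref{eq:omega}, $\omega(v)\le1/3.18$ for $v\ge0.93$. Finally $D(W_{0.93}\|W_1)<0.0266$ and $D(W_{0.955}\|W_1)<0.0119$, which give the values of $\bar\zeta$. \qed

\section{Concluding Remarks}\label{sec:concl}

Minimizing the overlap between pools was proposed as a way to control an approximation error. We have shown that, for admissible channels and loads, it also guarantees asymptotically optimal information. In that range all regular packings with the same parameters, satisfying \eqref{eq:regime}, have the same recovery threshold, however they were constructed.

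Several questions remain. The condition $\log\lambda=o(k)$ forces at least $n^{1/2-o(1)}$ positive clones on average. For larger overlaps we have only the bound \eqref{eq:main}. We have not treated exact recovery or the later sweeps of BP.

We also do not know whether admissibility can be removed. An argument valid for arbitrary functions of the pool counts would have strong consequences. If each pool reported the parity of its count, the analogue of Theorem~\ref{thm:info} would force every Steiner system satisfying \eqref{eq:regime} to have binary rank $(1-o(1))m$. The code orthogonal to its blocks is locally correctable with $k-1$ queries, and this conclusion is beyond the bounds of \cite{KT,KW} for logarithmically many queries. The screening channel at its capacity-achieving load is a natural next case.

\appendix
\section{Calculations for a Single Pool}\label{app:calc}

The second derivative of $-H(W_q)$ in $q$ is $J(q)$. Taylor's formula gives
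\begin{equation}\label{eq:integrals}
\begin{gathered}
D(W_v\|W_0)=\int_0^v(v-q)J(q)\,dq,\qquad D(W_v\|W_1)=\int_v^1(q-v)J(q)\,dq,\\
C(\pi)=\int_0^1\min\{(1-\pi)q,\ \pi(1-q)\}J(q)\,dq.
\end{gathered}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:calc}]
(a) We have $C'(q)=D(W_1\|W_q)-D(W_0\|W_q)$, so $C(q)+(1-q)C'(q)=D(W_1\|W_q)$. Hence
\[
\Psi'(x)=\frac{D(W_1\|W_{\pi_x})}{1-\pi_x}.
\]
This is positive and strictly decreasing in $x$, because $q\mapsto D(W_1\|W_q)$ is strictly convex and vanishes at $1$. The stated inequalities are $\Psi'(x)<\Psi(x)/x<\Psi'(0)$, multiplied by $e^{-x}$.

(b) Convexity of $\Gamma_x$ and the formula for $D(W_v\|W_1)$ follow from \eqref{eq:integrals}. The function $\varphi_v(q)$ is nonincreasing in $v$. So is $D(W_v\|W_1)/(1-v)$, which is the mean of the decreasing function $\Delta$ over $[v,1]$.

(c) The function $e^x\Gamma_x(v)=D(W_v\|W_0)+(e^x-1)D(W_v\|W_1)$ is nondecreasing in $x$, while $e^xC(\pi_x)/x=\Psi(x)/x$ decreases. For $0<b<a<1$,
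\[
(1-b)^2\frac{\partial}{\partial b}\frac{\kl(a,b)}{1-b}=\kl(a,b)-\frac{a-b}b\le0,
\]
since $\kl(a,b)\le\log(a/b)$. Thus $e^x\kl(1-\zeta(v),\pi_x)$ is nonincreasing on $(0,\nu]$. Every inequality in Definition~\ref{def:adm} is therefore preserved when the load decreases.
\end{proof}

\begin{proof}[Proof of \eqref{eq:omega}]
The Cauchy--Schwarz inequality gives $J\ge j$. For $q\le v$ we have $\varphi_v(q)\le1-q$ and
\[
\frac{\Delta(q)}{1-q}\ge j+\frac{\Delta(v)-j(1-v)}{1-q}\ge jv+\Delta(v)\ge j.
\]
Next, $qJ(q)$ is increasing, because each ratio $q/W_q(y)$ is. For $q>v$ this gives $\Delta(q)/(1-q)\ge qJ(q)\ge vJ(v)$. Therefore
\[
\frac{\varphi_v(q)}{\Delta(q)}\le\frac{1-q}{\Delta(q)}\{1+(1-v)qJ(q)\}\le\frac1{\max\{j,vJ(v)\}}+1-v.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BM} A. Barg and A. Mazumdar. Group testing schemes from codes and designs. \emph{IEEE Trans. Inf. Theory} 63, 2017. arXiv:1510.02873.
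\bibitem{CS} J. Chen and J. Scarlett. Exact thresholds for noisy non-adaptive group testing. arXiv:2401.04884, 2024.
\bibitem{CGH} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein and I. Zadik. Statistical and computational phase transitions in group testing. \emph{COLT}, 2022. arXiv:2206.07640.
\bibitem{CHH} A. Coja-Oghlan, M. Hahn-Klimroth, L. Hintze, D. Kaaser, L. Krieg, M. Rolvien and O. Scheftelowitsch. Noisy group testing via spatial coupling. arXiv:2402.02895, 2024.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and conditional mean estimation in Poisson channels. \emph{IEEE Trans. Inf. Theory} 54, 2008.
\bibitem{ITA} S. Ikeda, T. Tanaka and S. Amari. Information geometry of turbo and low-density parity-check codes. \emph{IEEE Trans. Inf. Theory} 50, 2004.
\bibitem{IKWO} H. A. Inan, P. Kairouz, M. Wootters and A. \"Ozg\"ur. On the optimality of the Kautz--Singleton construction in probabilistic group testing. \emph{IEEE Trans. Inf. Theory} 65, 2019. arXiv:1808.01457.
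\bibitem{KUJ} T. Kanamori, H. Uehara and M. Jimbo. Pooling design and bias correction in DNA library screening. arXiv preprint, 2010.
\bibitem{KT} J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. \emph{STOC}, 2000.
\bibitem{KW} I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. \emph{J. Comput. Syst. Sci.} 69, 2004.
\bibitem{KST} E. Knill, A. Schliep and D. Torney. Interpretation of pooling experiments using the Markov chain Monte Carlo method. \emph{J. Comput. Biol.} 3, 1996.
\bibitem{KKM} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu and R. Urbanke. Reed--Muller codes achieve capacity on erasure channels. \emph{IEEE Trans. Inf. Theory} 63, 2017.
\bibitem{MMU} C. M\'easson, A. Montanari and R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inf. Theory} 54, 2008.
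\bibitem{Mou} J.-C. Mourrat. Hamilton--Jacobi equations for mean-field disordered systems. \emph{Ann. H. Lebesgue} 4, 2021.
\bibitem{NZ} J. Niles-Weed and I. Zadik. It was ``all'' for ``nothing'': sharp phase transitions for noiseless discrete channels. \emph{COLT}, 2021.
\bibitem{RP} G. Reeves and H. D. Pfister. Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity. \emph{IEEE Trans. Inf. Theory} 70, 2024.
\bibitem{SC} J. Scarlett and V. Cevher. Phase transitions in group testing. \emph{SODA}, 2016.
\bibitem{TAS} L. V. Truong, M. Aldridge and J. Scarlett. On the all-or-nothing behavior of Bernoulli group testing. \emph{IEEE J. Sel. Areas Inf. Theory} 1, 2020.
\end{thebibliography}

\end{document}
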